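# Convergence Guarantees for DeepWalk Beyond the Linear Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of gradient descent for DeepWalk concern embeddings of small norm, where training behaves like a spectral method. We analyze the nonlinear phase, in dimension $\operatorname{polylog} n$, for co-occurrence matrices of arbitrarily large rank. On every graph of polylogarithmic degree, we show that gradient descent from a small random initialization comes within $o(1)$ of the best loss achievable in any dimension. On stochastic block models with a general connectivity matrix and polynomially many communities, we show that gradient descent with polynomially small noise recovers all but an $o(1)$ fraction of the communities exactly. We use no weight decay. The objective is changed only by a guard against very long context vectors, which almost no vector ever meets. The results hold even though the objective can have local minima that merge most communities. The proof bounds the volume of the set of trajectories that slow down before they have fit the graph.

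## 1 Introduction

DeepWalk (Perozzi et al., 2014) embeds the vertices of a graph by fitting a softmax model to the co-occurrence counts of random walks. It is trained by gradient methods, in a dimension $d$ far smaller than the number of vertices $n$, and its objective is nonconvex.

Much of the theory sets training aside. Levy and Goldberg (2014) and Qiu et al. (2018) describe the optimum when $d$ is as large as $n$. Zhang and Tang (2021) and Barot et al. (2021) recover communities from a truncated decomposition of the resulting matrix. Harker and Bhaskara (2023) and Davison et al. (2024) study minimizers on stochastic block models (SBMs), when the dimension is large enough for the rank of the model. Chanpuriya et al. (2020) show that bounded-degree graphs have exact nonlinear representations in low dimension, and find such representations experimentally.

Harker and Bhaskara (2024) began the analysis of training itself. For a symmetric SBM with a constant number of blocks, they show that gradient descent from a small initialization follows a linear iteration, and that this separates the blocks even for $d=1$. Their algorithm stops while the softmax is still almost uniform. Recent work treats negative sampling under a spectral gap assumption, proving alignment with a fixed low-rank matrix (ICML, 2026), and applies linearization to dynamic networks (Zhou et al., 2026).

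These analyses explain when DeepWalk imitates a spectral embedding. A graph, however, can have many more large eigenvalues than the embedding has coordinates, and then only the nonlinearity can fit it. We ask: *does gradient descent fit the graph when the dimension is far below the rank?*

The usual approach to such a question is to study the landscape. Zhu et al. (2021) do this for the softmax loss with weight decay when $d$ exceeds the number of classes, and leave the case of many classes open. Mei et al. (2017) show that local optima of norm-constrained low-rank semidefinite programs are nearly optimal. For DeepWalk, local optimality is not enough: we exhibit bad local minima in every dimension up to half the number of blocks. Results on avoiding saddle points (Lee et al., 2016; Jin et al., 2017) therefore do not answer the question. Without noise, escaping saddle points can also take exponential time in general (Du et al., 2017).

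### 1.1 Our Results

Our first result needs no random graph model, no spectral gap, and no noise in the updates.

**Theorem 1.1 (Informal).** *On every graph of maximum degree $\operatorname{polylog} n$, gradient descent in dimension $\operatorname{polylog} n$, started at random at any inverse-polynomial scale, reaches with high probability an average loss within $o(1)$ of the infimum over all embeddings in all dimensions.*

In the second result, both the degree and the number of communities can be polynomially larger than the dimension.

**Theorem 1.2 (Informal).** *Consider an SBM with $K$ equal blocks, any connectivity matrix with distinguishable rows, and comparable expected degrees of at least $Kn^{\Omega(1)}$. Run gradient descent in dimension $\operatorname{polylog} n$, with noise of arbitrarily small inverse-polynomial size. With high probability, at almost every iterate, joining nearby node embeddings recovers $(1-o(1))K$ communities exactly.*

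The formal statements are Theorems 3.13 and 3.14. Both follow from Theorem 3.12, which bounds the nuclear norm of the difference between the model and the co-occurrence matrix. The communities may have different strengths, and may be hierarchical or disassortative.

The proof writes the gradient as $M(W)W$, where $W$ is the embedding and $M(W)$ contains the current residual. We first show that $M(W)$ is almost constant during most time intervals. If the residual is large in such an interval, a linear map expands many directions of $W$, and yet $W$ remains bounded. This should require a very special starting point. The difficulty is that $M(W)$ reacts to $W$, and its variation is not small in operator norm. We use the fact that $M(W)$ depends only on inner products, so its reaction can be encoded in a number of bits independent of $d$. This is too little information to cancel the expansion of all $d$ coordinates, and the special starting points have tiny volume. Finally, gradient descent on this objective contracts volume slowly, so a random initialization avoids them.

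Several ingredients are borrowed. Jin et al. (2017) compare pairs of trajectories to show that the region stuck at a saddle point is thin. We use the Lyapunov–Perron formula from stable manifold theory, and a covering argument in the style of dimension bounds for attractors (Mallet-Paret, 1976; Mañé, 1981). Encoding inner products by dimension reduction is also standard (Johnson and Lindenstrauss, 1984; Alon and Klartag, 2017).

The results have limitations. The powers of $\log n$ are large, and the step size is polynomially small. The block model result uses noise and can miss an $o(1)$ fraction of the communities. We also add a guard term to the objective. It vanishes unless a context vector is longer than a polylogarithmic threshold, and we prove that all but $o(n)$ context vectors stay below that threshold throughout. We have not been able to remove it.

## 2 Background

### 2.1 Basic Notation

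Let $\ell=\log n$. We write $|x|$ for the Euclidean norm and $H(\cdot)$ for entropy. For a matrix $E$, the spectral, Frobenius and nuclear norms are $\|E\|$, $\|E\|_F$ and $\|E\|_*$. Its $i$th row is $E_i$, and $\|E\|_\infty=\max_i\|E_i\|_1$. We often use the Schur bound $\|E\|^2\le\|E\|_\infty\|E^\top\|_\infty$.

Throughout, $n$ is large. The numbers $\chi\ge10$ and $\rho\in(0,1/2]$ and the window size $T$ are arbitrary constants, on which implicit constants may depend.

### 2.2 The DeepWalk Algorithm

**Constructing the co-occurrence matrix.** Let $A$ be the adjacency matrix of a graph with no isolated vertices. Let $D_A$ be its degree matrix, $d_{\max}$ its maximum degree, and $P=D_A^{-1}A$. Like Harker and Bhaskara (2024), we use the limit of the co-occurrence matrix as the number of walks grows. After scaling, it is
$$C=\frac1{d_{\max}}\sum_{h=1}^T\omega_hD_AP^h,\qquad \omega_h\ge0,\quad\sum_h\omega_h=1.$$
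For walks of length $L$, the weights $\omega_h$ are proportional to $L-h$. Our general results apply to any symmetric nonnegative $C$ with row sums $c_i\in(0,1]$. We put $D=\operatorname{diag}(c_i)$.

**Computing embeddings.** The node and context embeddings $x_i,y_j\in\mathbb R^d$ are the rows of $X$ and $Y$. We stack them into $W\in\mathbb R^{2n\times d}$, whose rows we call $w_a$. The model and the loss are
$$Q_{ij}=\frac{e^{\langle x_i,y_j\rangle}}{\sum_ke^{\langle x_i,y_k\rangle}},\qquad \mathcal L(W)=-\sum_{i,j}C_{ij}\log Q_{ij}.$$
The *residual* is $G=DQ-C$, and the gradients are $\nabla_X\mathcal L=GY$ and $\nabla_Y\mathcal L=G^\top X$. Each row of $G$ sums to zero and has $\ell_1$ norm at most $2$. We write $q_j=\sum_ic_iQ_{ij}$.

In every dimension, the loss is at least $\mathcal L^*=\sum_ic_iH(C_i/c_i)$, since
$$\mathcal L-\mathcal L^*=\sum_ic_i\,\mathrm{KL}(C_i/c_i\,\|\,Q_i).$$

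### 2.3 Stochastic Block Models

The vertices are split into blocks $V_1,\dots,V_K$ of size $n/K$. Given a symmetric $B\in[0,1]^{K\times K}$, vertices in $V_k$ and $V_l$ are joined independently with probability $B_{kl}$. Let $P_B$ be $B$ with its rows normalized to sum to one, and let $\Theta=\sum_h\omega_hP_B^h$. Row $\Theta_k$ is the idealized distribution of the block of a context vertex, given a center in $V_k$.

Let $\Pi$ be the orthogonal projection that averages over each block. On $W$, it acts separately on $X$ and $Y$. For an $n\times n$ matrix $E$, define
$$\widehat E_{kl}=\frac Kn\sum_{i\in V_k,\,j\in V_l}E_{ij}.$$
The matrices $\widehat E$ and $\Pi E\Pi$ have the same nonzero singular values. By Cauchy–Schwarz,
$$\|\Pi E\Pi\|_F^2\le\frac Kn\sum_i\|E_i\|_1^2. \tag{1}$$
In particular, we always have $\|\Pi G\Pi\|_F\le2\sqrt K$ and $\|\Pi G\Pi\|_*\le2K$.

## 3 Analysis

We first describe the algorithm and the two settings in which we study it. We then show that the residual usually varies slowly, and that a large residual which varies slowly is very unlikely. The convergence theorems follow from these two facts.

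### 3.1 Co-occurrence Structure and Algorithm

For block models we need only the following deterministic property.

**Assumption 3.1.** The matrix $R=C-\Pi C\Pi$ satisfies $\|R\|\le n^{-\rho}$ and $\|R\Pi\|_\infty\le n^{-\rho}$. Also, $c_i\ge1/\ell$ for all $i$.

**Lemma 3.2.** *Suppose that each row of $B$ has at most $k_0$ nonzero entries (one can always take $k_0=K$). Suppose that the expected degrees are at least $k_0n^{3\rho}$ and are within a factor $\chi$ of each other. Then, with probability $1-o(1)$, Assumption 3.1 holds, every $c_i\ge1/(2\chi)$, and each normalized row $\widehat C_k/\|\widehat C_k\|_1$ is within $n^{-\rho}$ of $\Theta_k$ in $\ell_1$.*

The proof is in Appendix A.1.

Given an accuracy $\varepsilon\in[\ell^{-\chi},1]$, set
$$\tau=\lceil \ell^2/\varepsilon^3\rceil,\qquad \Lambda=\tau^{18}.$$
We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $\tau$. Such a bound never depends on $d$. The guarded objective is
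$$F(W)=\mathcal L(W)+\sum_j\phi(y_j),\qquad \phi(y)=\frac{\Lambda^2}6\Big(\frac{|y|^2}{\Lambda^2}-1\Big)_+^3 .$$
The function $\phi$ is convex and vanishes for $|y|\le\Lambda$. With $\kappa_j=(|y_j|^2/\Lambda^2-1)_+^2$, we have
$$\nabla F(W)=M(W)\,W,\qquad M(W)=\begin{bmatrix}0&G\\G^\top&\operatorname{diag}(\kappa)\end{bmatrix}. \tag{2}$$
The matrix $M(W)$ depends only on the Gram matrix $WW^\top$.

> **Algorithm 1: DeepWalk Gradient Descent**
>
> **Input:** $C$, accuracy $\varepsilon$, dimension $d$, step size $\eta$, initial scale $\alpha$, noise level $\sigma\ge0$.
>
> 1. Draw $W_0$ with independent $\mathcal N(0,\alpha^2)$ entries.
> 2. For $0\le t<t_f:=\tau^{24}/\eta$, set $W_{t+1}=W_t-\eta\nabla F(W_t)+\sigma\Xi_t$, where $\Xi_t$ has independent standard Gaussian entries.

We assume that $n^{-\chi}\le\eta\le n^{-3}$ and that $1/\eta$ is an integer. We also assume $\tau^{c_0}\le d\le n$, for a sufficiently large absolute constant $c_0$. We treat two settings together.

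* **Setting I (any graph, no noise).** The matrix $C$ is arbitrary and the blocks are single vertices, so $K=n$ and $\Pi=I$. We take $\sigma=0$ and $n^{-\chi}\le\alpha\le1/(2\sqrt d)$, and put $\nu=0$.
* **Setting II (block structure).** Assumption 3.1 holds. We take $n^{-\chi}\le\sigma\le\eta/n^2$ and $n^{-\chi}\le\alpha\le1/n$, and put $\nu=n^{-\rho/2}$.

The guard does not restrict the model, because $(sX,Y/s)$ gives the same $Q$ as $(X,Y)$. It creates no critical points, because
$$\langle\nabla_YF,Y\rangle-\langle\nabla_XF,X\rangle=\sum_j\kappa_j|y_j|^2 .$$
It also leaves the following obstruction in place.

**Proposition 3.3.** *For every $K\ge4$ and $d\le K/2$, there is a block-constant $C$ for which $\mathcal L$ and $F$ have a local minimum that maps $K-d$ blocks to the same point and has $\|\Pi G\Pi\|_*\ge K/8$.*

The proof is in Appendix A.2.

### 3.2 Slow Variation of the Gradient Update

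Let $\mathcal E$ be the event that all rows of $W_0$ have norm at most $2\alpha\sqrt d$, and all rows of all the $\sigma\Xi_t$ have norm at most $\eta/n$. Gaussian tail bounds give $\Pr[\mathcal E]=1-n^{-\omega(1)}$.

Divide the run into $\tau^{23}$ *epochs* of $N=\tau/\eta$ steps each. The next two lemmas are proved in Appendix B.

**Lemma 3.4.** *On $\mathcal E$, the following hold throughout the run.*

1. *Every row of $W_t$ has norm at most $2\Lambda$.*
2. *$\eta\sum_{t<t_f}\|\nabla F(W_t)\|_F^2\le4n\ell$. If $\sigma=0$, then $F(W_t)$ is nonincreasing.*
3. *$\kappa_j\le9$ for all $j$, and $\sum_j\kappa_j=O(n\ell\tau^{-24})$.*
4. *For every $j$, the sum of $\eta q_j$ over any epoch is $O(\Lambda^2)$.*
5. *At most $n/\tau$ context vectors ever have norm greater than $\Lambda$.*

**Lemma 3.5.** *On $\mathcal E$, every row of $(I-\Pi)W_t$ has norm at most $\nu$, for all $t\le t_f$.*

Call a trajectory over one epoch *tame* if it satisfies parts 1 and 4 of Lemma 3.4 and the conclusion of Lemma 3.5. Given a matrix $G^\circ$, put
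$$M^\circ=\begin{bmatrix}0&G^\circ\\G^{\circ\top}&0\end{bmatrix}.$$
Call a tame trajectory *$G^\circ$-steady* if, writing $M_t=M(W_t)$ and summing over the epoch,
$$\frac1N\sum_t\|\Pi M_t\Pi-M^\circ\|_F^2\le c_1\tau^{-3}K, \tag{3}$$
where $c_1$ is a sufficiently large constant. Finally, call an epoch *quiet* if the sum of $\eta\|\nabla F(W_t)\|_F^2$ over it is at most $n\tau^{-22}$. By Lemma 3.4, all but an $O(\ell/\tau)$ fraction of the epochs are quiet.

A Lipschitz estimate does not show that $Q$ changes little in a quiet epoch, because the norm bounds grow with the length of the run. We use convexity in the logits instead.

**Lemma 3.6.** *There is a fixed family $\mathcal N$ of $n^{O(Kd)}$ matrices of the form $\Pi G(W)\Pi$ such that, on $\mathcal E$, the trajectory in each quiet epoch is $G^\circ$-steady for some $G^\circ\in\mathcal N$.*

*Proof.* Let $o_a$ be the length of the path of row $a$ during the epoch. By Cauchy–Schwarz, $|o|^2=O(n\tau^{-21})$.

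For times $s,t$ in the epoch, let $\Delta=W_t-W_s$, with parts $\Delta_X,\Delta_Y$. Pinsker's inequality and $c_i\le1$ give
$$\begin{aligned}
\sum_i\|(G_t-G_s)_i\|_1^2&\le\sum_ic_i\langle (Q_t-Q_s)_i,\ (\log Q_t-\log Q_s)_i\rangle\\
&=\langle G_t-G_s,\ X_tY_t^\top-X_sY_s^\top\rangle\\
&=\langle\nabla\mathcal L(W_t)-\nabla\mathcal L(W_s),\Delta\rangle-\langle G_t+G_s,\ \Delta_X\Delta_Y^\top\rangle .
\end{aligned}$$
Average over $s$ and $t$. Since $\phi$ is convex, replacing $\mathcal L$ by $F$ can only increase the first term. Its average is therefore at most $2\sqrt{n\tau^{-23}}\,|o|=O(n\tau^{-22})$.

For the second term, consider the epoch average of the entrywise absolute value of $G_t$. Its row sums are at most $2$ and its column sums are $O(\Lambda^2)$, so its spectral norm is $O(\Lambda)$. The second term thus contributes $O(\Lambda|o|^2)=O(n\tau^{-3})$.

By (1), there is an $s$ for which the average over $t$ of $\|\Pi(G_t-G_s)\Pi\|_F^2$ is $O(K\tau^{-3})$. By (1) and Lemma 3.4(3), the block $\operatorname{diag}(\kappa)$ contributes less than this to (3).

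Let $\mathcal N$ consist of the matrices $\Pi G(W)\Pi$, where $W$ is block-constant with rows in a fixed $1/n$-net of the ball of radius $2\Lambda$. By Lemma 3.5, some such $W$ is within $\nu+1/n$ of $W_s$ in each row. Each row of $G(W)-G_s$ then has $\ell_1$ norm $O(\Lambda(\nu+1/n))$, and (1) completes the proof. ∎

### 3.3 Steady Trajectories with a Large Residual Are Rare

In this section we number the steps of one epoch as $t=0,\dots,N$. We fix the noise added during the epoch, with rows of norm at most $\eta/n$. A trajectory is then determined by its starting point.

**Proposition 3.7.** *Fix $G^\circ\in\mathcal N$ with $\|G^\circ\|_*\ge\varepsilon K/4$, and fix $(I-\Pi)W_0$. The values of $\Pi W_0$ that give a $G^\circ$-steady trajectory form a set of $2Kd$-dimensional volume at most $\exp(-\Omega(\ell^2Kd))$.*

Let $E_+$ be spanned by the eigenvectors of $M^\circ$ with eigenvalue at most $-\varepsilon/8$. It lies in the range of $\Pi$. Its dimension $k_+$ is the number of singular values of $G^\circ$ that are at least $\varepsilon/8$. Since $\|G^\circ\|_*\le\varepsilon K/8+2\sqrt{k_+K}$, we have
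$$k_+\ge\varepsilon^2K/256. \tag{4}$$
The map $U=I-\eta M^\circ$ expands $E_+$ by at least $\lambda=1+\eta\varepsilon/8$.

A *fiber* is a translate of the space of $2n\times d$ matrices whose columns lie in $E_+$. Let $\mathcal S$ be the set of $G^\circ$-steady trajectories that start in one fixed fiber. For $W,W'\in\mathcal S$, put $\Delta=W-W'$. The noise cancels, and (2) gives
$$\Pi\Delta_{t+1}=(I-\eta\Pi M'_t\Pi)\,\Pi\Delta_t-\eta e_t,\qquad e_t=\Pi M'_t(I-\Pi)\Delta_t+\Pi(M_t-M'_t)W_t. \tag{5}$$

For a path $f$ in $\mathbb R^d$, let $\operatorname{var}(f)=|f_0|+\sum_{t<N}|f_{t+1}-f_t|$. We use three measures of size, all discounted at rate $\lambda$:
$$\begin{gathered}
\|\Delta\|_H^2=\eta\sum_{t<N}\lambda^{-2t}\|\Pi\Delta_t\|_F^2,\qquad
\|\Delta\|_V^2=\sum_a\operatorname{var}\big(\lambda^{-t}(\Pi\Delta_t)_a\big)^2,\\
\|e\|_I^2=\sum_a\Big(\eta\sum_{t<N}\lambda^{-t}|e_{t,a}|\Big)^2 .
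\end{gathered}$$

**Lemma 3.8.** *There is a number $1\le b\le\mathrm{poly}$ such that $\|\Delta\|_V\le b(\|\Delta\|_H+\|e\|_I)$ for every pair in $\mathcal S$. The diameter of $\mathcal S$ is at most $n$ in both $\|\cdot\|_H$ and $\|\cdot\|_V$.*

**Lemma 3.9.** *Let $\xi$ be a fixed negative power of $\tau$. A subset of $\mathcal S$ with $V$-diameter at most $v$ can be partitioned into $\exp(K\,\mathrm{poly})$ classes so that $\|e\|_I\le\xi v$ for every pair in the same class.*

Both are proved in Appendix C. The point of Lemma 3.9 is that the number of classes does not depend on $d$, whereas a fiber has dimension $k_+d$. From now on we measure diameters by $\max\{\|\cdot\|_H,\ \|\cdot\|_V/b\}$.

**Lemma 3.10 (Halving).** *If $r\ge n\lambda^{-N}$, then a subset of $\mathcal S$ of diameter at most $r$ can be partitioned into at most $2^{k_+d/2}$ sets of diameter at most $r/2$.*

*Proof.* Apply Lemma 3.9 so that $\|e\|_I\le r/\tau^2$ within each class. Fix a class and a member $W'$ of it. For any member $W$ of that class, let $z_t=\lambda^{-t}\Pi(W_t-W'_t)$.

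Let $P_+$ be the projection onto $E_+$, and let $P_-=I-P_+$. The two trajectories start in one fiber, so $P_-z_0=0$. Regard (5) as a perturbation of multiplication by $U$. Solve its $P_-$ component forward from time $0$ and its $P_+$ component backward from time $N$. The result is
$$z_t=(\lambda U^{-1})^{N-t}P_+z_N+\eta\sum_{s<N}\Gamma_{ts}\lambda^{-s}e_s+(\mathcal Kz)_t, \tag{6}$$
where
$$(\mathcal Kz)_t=\eta\sum_{s<N}\Gamma_{ts}(\Pi M'_s\Pi-M^\circ)z_s,\qquad
\Gamma_{ts}=\begin{cases}-\lambda^{-1}(U/\lambda)^{t-1-s}P_-,&s<t,\\ \lambda^{-1}(\lambda U^{-1})^{s+1-t}P_+,&s\ge t.\end{cases}$$

The matrices $(U/\lambda)P_-$ and $\lambda U^{-1}P_+$ are symmetric with spectrum in $[0,1]$. Hence $\|\Gamma_{ts}\|\le1$. Since $x^m(1-x)\le1/(m+1)$ on $[0,1]$, we also have
$$\sum_s\|\Gamma_{t,s+1}-\Gamma_{ts}\|=O(\log N)=O(\ell).$$
Every partial sum of $\eta\lambda^{-s}e_s$ has Frobenius norm at most $\|e\|_I$. Summation by parts therefore bounds the second term of (6) by $O(\ell r/\tau^2)$. By tameness, the first term is $O(\Lambda\sqrt n\,\lambda^{-N})=O(\Lambda r/\sqrt n)$.

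Give sequences the norm $(\eta\sum_{t<N}\|z_t\|_F^2)^{1/2}$. We have shown that $z$ is within $r/32$ of $\mathcal Kz$, and $z$ itself has norm at most $r$.

The operator $\mathcal K$ depends only on $W'$, and it acts in the same way on each of the $d$ columns. By (3), its squared Frobenius norm on one column is at most
$$\eta^2N\sum_s\|\Pi M'_s\Pi-M^\circ\|_F^2\le c_1K/\tau .$$
Thus $\mathcal K$ is the sum of an operator of norm at most $1/32$ and an operator of rank $O(Kd/\tau)$ and norm at most $n$. The image of the ball of radius $r$ under the latter is covered by $\exp(O(\ell Kd/\tau))$ balls of radius $r/32$.

This splits the class into sets of $H$-diameter at most $6r/32<r/4$. By Lemma 3.8, their $V$-diameter is at most $b(r/4+r/\tau^2)\le br/2$. The logarithm of the total number of sets is
$$K\,\mathrm{poly}+O(\ell Kd/\tau)=o(\varepsilon^2Kd),$$
by the choice of $\tau$ and the bound $d\ge\tau^{c_0}$. Now use (4). ∎

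*Proof of Proposition 3.7.* We have $\lambda^N\ge2^{\varepsilon\tau/8}$. Starting from diameter $n$, we can therefore apply Lemma 3.10 a total of $m=\lceil\varepsilon\tau/8\rceil$ times. This divides $\mathcal S$ into at most $2^{mk_+d/2}$ sets. Within each set, the starting points differ by
$$\|\Delta_0\|_F\le\|\Delta\|_V\le bn2^{-m}.$$
So the starting points of $\mathcal S$ have volume at most $(2bn\,2^{-m/2})^{k_+d}$ in the fiber.

By tameness, the remaining coordinates of $\Pi W_0$ lie in a ball of radius $n$. By Fubini's theorem, the total volume is at most $n^{O(Kd)}2^{-mk_+d/2}$. Finally, $mk_+=\Omega(\varepsilon^3\tau K)=\Omega(\ell^2K)$. ∎

### 3.4 Convergence Analysis

To turn volume into probability, we need a bound on the density of the iterates. In Setting II the noise supplies one. In Setting I the initialization is enough, because the large part of the Hessian has trace zero.

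**Lemma 3.11.** *In Setting I, for every $t\le t_f$ and every measurable set $\mathcal B$,*
$$\Pr[\mathcal E\text{ and }W_t\in\mathcal B]\le n^{O(nd)}\operatorname{vol}(\mathcal B).$$

*Proof.* Let $\Omega$ be the convex set on which all rows have norm at most $2\Lambda$. In a direction with rows $u_i$ and $v_j$, the Hessian of $\mathcal L$ is the quadratic form
$$\sum_ic_i\operatorname{Var}_{j\sim Q_i}\big(\langle u_i,y_j\rangle+\langle x_i,v_j\rangle\big)+2\sum_{i,j}G_{ij}\langle u_i,v_j\rangle . \tag{7}$$
It follows that $\|\nabla^2F\|=O(n\Lambda^2)$ on $\Omega$. So the update map is injective there.

The first term of (7) has trace $O(n\Lambda^2)$, and the second has trace zero. The guard adds at most $d\sum_j\kappa_j+O(n)$. Use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, together with Lemma 3.4. On $\mathcal E$, the logarithm of the Jacobian determinant of $W_0\mapsto W_t$ is at least
$$-O\big(\tau^{24}n\Lambda^2+nd\ell+\tau^{24}\eta\, n^3d\Lambda^4\big)=-O(nd\ell).$$
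The density of $W_0$ is at most $\alpha^{-2nd}$, and a change of variables finishes the proof. ∎

**Theorem 3.12 (Main theorem).** *In both settings, with probability $1-n^{-\omega(1)}$, Algorithm 1 satisfies*
$$\frac1{t_f}\sum_{t<t_f}\big\|\Pi(DQ_t-C)\Pi\big\|_*\le\varepsilon K.$$

*Proof.* Fix an epoch and a matrix $G^\circ\in\mathcal N$ with $\|G^\circ\|_*\ge\varepsilon K/4$. We claim that the probability that $\mathcal E$ holds and the epoch is $G^\circ$-steady is at most $n^{O(Kd)}\exp(-\Omega(\ell^2Kd))$.

In Setting I, this follows from Proposition 3.7 and Lemma 3.11. In Setting II, consider the last Gaussian matrix added before the epoch begins (for the first epoch, the initialization). Condition on all the randomness except the projection of this matrix by $\Pi$. At the start of the epoch, $(I-\Pi)W$ is then fixed, and $\Pi W$ has density at most $n^{2\chi Kd}$. Proposition 3.7 again gives the claim.

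Take a union bound over the epochs and over $\mathcal N$, and apply Lemma 3.6. With probability $1-n^{-\omega(1)}$, each quiet epoch is $G^\circ$-steady for some $G^\circ$ with $\|G^\circ\|_*<\varepsilon K/4$. The matrix $\Pi G_t\Pi-G^\circ$ has rank at most $K$. So by (3), the average of $\|\Pi G_t\Pi\|_*$ over such an epoch is at most
$$\varepsilon K/4+O(\tau^{-3/2}K)\le\varepsilon K/2.$$
The other epochs contribute at most $2K\cdot O(\ell/\tau)\le\varepsilon K/2$ to the overall average. ∎

In Setting I the theorem applies to every graph. For sparse graphs it implies that the last iterate is almost a global minimizer. In the two applications below, we increase $\chi$ if necessary so that $\varepsilon\ge\ell^{-\chi}$.

**Theorem 3.13 (Global convergence on sparse graphs).** *Take any graph with no isolated vertices and $d_{\max}\le\operatorname{polylog}n$, and let $1/\operatorname{polylog}n\le\varepsilon_0\le1$. Let $s_0\le Td_{\max}^T$ be the largest number of nonzero entries in a row of $C$. Run Algorithm 1 in Setting I with $\varepsilon=\varepsilon_0^2/(16s_0d_{\max}^2\ell^2)$. With probability $1-n^{-\omega(1)}$,*
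$$\frac{\mathcal L(W_{t_f})-\mathcal L^*}{\sum_{i,j}C_{ij}}\le\varepsilon_0 .$$

*Proof.* Let $\theta_i$ be the total variation distance between $Q_i$ and $C_i/c_i$. The indicator matrix of the negative entries of $G$ is supported on the support of $C$, so its spectral norm is at most $s_0$. Hence
$$\sum_ic_i\theta_i=\sum_{i,j}(-G_{ij})_+\le s_0\|G\|_* .$$
Fano's inequality, applied to an optimal coupling, gives $H(Q_i)\le H(C_i/c_i)+\ell\theta_i+2\sqrt{\theta_i}$. By Theorem 3.12 and Cauchy–Schwarz, the time average of $\sum_ic_iH(Q_i)$ is at most
$$\mathcal L^*+n\big(\ell s_0\varepsilon+2\sqrt{s_0\varepsilon}\big).$$

It remains to compare the loss with this entropy. Since $\phi(y_j)\le\kappa_j|y_j|^2$,
$$-\langle\nabla_YF,Y\rangle=\sum_ic_iH(Q_i)-\mathcal L-\sum_j\kappa_j|y_j|^2\le\sum_ic_iH(Q_i)-F.$$
Sum the increments of $\|Y_t\|_F^2$ over the run. The initial value is at most $n$, the final value is nonnegative, and the second-order terms total at most $4\eta n\ell$. So the time average of $F$ exceeds that of $\sum_ic_iH(Q_i)$ by at most $n\tau^{-24}$.

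Since $F(W_t)$ is nonincreasing and $\mathcal L\le F$,
$$\mathcal L(W_{t_f})-\mathcal L^*\le n\big(\ell s_0\varepsilon+2\sqrt{s_0\varepsilon}+\tau^{-24}\big)\le n\varepsilon_0/d_{\max}.$$
Finally, $\sum_{i,j}C_{ij}\ge n/d_{\max}$. ∎

**Theorem 3.14 (Community recovery).** *Consider an SBM as in Lemma 3.2 with $|\Theta_k-\Theta_l|\ge\gamma$ for all $k\ne l$. Let $1/\operatorname{polylog}n\le\gamma,\varepsilon_0\le1$. Run Algorithm 1 in Setting II with $\varepsilon=\varepsilon_0^2\gamma^2/\ell$. With probability $1-o(1)$, the following hold at all but an $\varepsilon_0$ fraction of the iterates.*

1. *The node embeddings of each community have diameter at most $2n^{-\rho/2}$.*
2. *At least $(1-\varepsilon_0)K$ communities have their node embeddings at distance more than $\Lambda^{-2}$ from those of all other vertices.*

*These communities are therefore connected components of the graph that joins $i$ and $j$ when $|x_i-x_j|\le\Lambda^{-2}$.*

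*Proof.* Part 1 is Lemma 3.5. By Theorem 3.12 and Markov's inequality, all but an $\varepsilon_0$ fraction of the iterates have $\|\widehat G\|_*\le\varepsilon_0\gamma^2K/\ell$. Fix such an iterate.

Call two blocks adjacent if they contain node embeddings within distance $\Lambda^{-2}$. Suppose $m$ blocks have a neighbor. A graph without isolated vertices has a spanning forest of stars, each with at least two vertices. By pairing blocks within stars, we obtain at least $m/3$ disjoint pairs, each of whose unions has diameter at most $3\Lambda^{-2}$.

Write $\hat c_k=\|\widehat C_k\|_1$. For a pair $\{k,l\}$, let $f$ be the unit vector proportional to $\hat c_l\mathbf e_k-\hat c_k\mathbf e_l$. These vectors are orthonormal. By Lemma 3.2, $|f^\top\widehat C|=\Omega(\gamma)$. On the other hand, the rows $Q_i$ for $i\in V_k\cup V_l$ differ by $O(1/\Lambda)$ in $\ell_1$. So $|f^\top(\widehat G+\widehat C)|=O(1/\Lambda)=o(\gamma)$.

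The matrix $E=\sum_fff^\top\widehat C$ has spectral norm at most $1$. Therefore
$$\|\widehat G\|_*\ge-\langle\widehat G,E\rangle=\sum_f\big\langle f^\top\widehat C-f^\top(\widehat G+\widehat C),\ f^\top\widehat C\big\rangle=\Omega(m\gamma^2).$$
It follows that $m=O(\varepsilon_0K/\ell)\le\varepsilon_0K$. ∎

**Remark.** In the symmetric SBM with parameters $p>q$, we have $|\Theta_k-\Theta_l|=\sqrt2\sum_h\omega_h\mu^h$, where $\mu=(p-q)/(p+(K-1)q)$. The theorem covers such models with up to $n^{1/2-\Omega(1)}$ communities, and models with sparse $B$ with up to $n^{1-\Omega(1)}$ communities. If $K\le\operatorname{polylog}n$, choosing $\varepsilon_0<1/K$ recovers every community.

**Remark.** The fit in Theorem 3.12 requires the nonlinearity. Under the hypotheses of Theorem 3.14, all but one of the rows of $\widehat C$ have norm $\Omega(\gamma)$, while $\|\widehat C\|\le1$. Every matrix of rank $d$ is thus at nuclear distance at least $\Omega(\gamma^2K)-d$ from $\widehat C$. A spectral approximation needs dimension $\Omega(\gamma^2K)$ to match the accuracy that gradient descent reaches in dimension $\operatorname{polylog}n$.

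## 4 Conclusion

We have shown that gradient descent for DeepWalk fits co-occurrence matrices whose rank far exceeds the embedding dimension. This gives global convergence on every sparse graph and community recovery in general block models. Bad local minima exist, so the argument has to follow the trajectory.

It remains open to remove the guard, and to remove the noise in the block model. Our argument also detects a residual only when it has many large singular values. A bound on its spectral norm would recover all communities at once.

## A Proofs From Section 3.1

### A.1 Proof of Lemma 3.2

Let $\bar A$ be the block-constant matrix with entries $B_{kl}$, let $\bar P$ be its transition matrix, and let $\bar d$ be its largest row sum. Omitting loops changes $\bar A$ by a diagonal matrix of norm at most $1$.

The matrix Bernstein inequality gives $\|A-\bar A\|=O(\sqrt{\bar d\ell})$ with probability $1-o(1)$. Next, apply the scalar Bernstein inequality to each vertex and each of the $2^{k_0}$ choices of signs for the blocks adjacent to it. A union bound gives $\|(A-\bar A)\Pi\|_\infty=O(\sqrt{\bar d(k_0+\ell)})$.

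Put $\beta=\sqrt{(k_0+\ell)/\bar d}=o(n^{-\rho})$. Every degree is then within a factor $1+O(\beta)$ of its expectation. Hence $\|P-\bar P\|$ and $\|(P-\bar P)\Pi\|_\infty$ are $O(\beta)$. Both $P$ and $\bar P$ are stochastic and have spectral norm $O(1)$, and $\bar P$ commutes with $\Pi$. The identity
$$P^h-\bar P^h=\sum_{u<h}P^u(P-\bar P)\bar P^{h-1-u}$$
therefore gives the same two bounds for $P^h-\bar P^h$. They also hold for $C-\bar C$, where $\bar C$ is the co-occurrence matrix of $\bar A$.

The claims follow because $R=(C-\bar C)-\Pi(C-\bar C)\Pi$ and the normalized rows of $\widehat{\bar C}$ are the $\Theta_k$. ∎

### A.2 Proof of Proposition 3.3

First let $n=K$. Let $S=[d]$, let $O$ be its complement, and let $m=|O|$. Take
$$X=-8K\begin{bmatrix}I_d\\0\end{bmatrix},\qquad Y=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad Z=XY^\top .$$
Set $C_{ij}=e^{Z_{ij}}/K$ outside $O\times O$, and set $C_{OO}=(m/K)I$. Then $(DQ)_{ij}=e^{Z_{ij}}/K$ everywhere. So $G$ vanishes outside $O\times O$ and equals $(\mathbf 1\mathbf 1^\top-mI)/K$ on it. Hence $\|G\|\le1$ and $\|G\|_*=m(m-1)/K\ge K/8$.

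Consider a nearby embedding. Translating all context vectors by the same vector does not affect $\mathcal L$, so we may assume that those in $O$ sum to zero. Write its logit matrix as $Z+E$. This matrix has rank at most $d$, so
$$E_{OO}=E_{OS}(Z+E)_{SS}^{-1}E_{SO}.$$
For small $E$ the inverse has norm at most $1/(4K)$. Thus
$$|\langle G,E\rangle|\le\frac{\|E_{OS}\|_F^2+\|E_{SO}\|_F^2}{8K}.$$

For small $E$, each softmax probability remains at least half of its original value along the segment from $Z$ to $Z+E$. By Taylor's theorem, the loss increases by at least
$$\langle G,E\rangle+\frac1{4K}\sum_i\min_{z\in\mathbb R}\sum_je^{Z_{ij}}(E_{ij}-z)^2 .$$
Each row of $E$ sums to zero over $O$. So the minimum is at least $|E_{iO}|^2$ for $i\in S$, and at least $(1-d/K)|E_{iS}|^2\ge|E_{iS}|^2/2$ for $i\in O$. The increase is therefore nonnegative. The guard vanishes near this point.

For larger blocks, replace each entry of $C$ by a constant block, scaled by $K/n$, and repeat the rows of $X$ and $Y$. Jensen's inequality gives $\mathcal L(W)\ge\mathcal L(\Pi W)$, so we still have a local minimum. ∎

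## B Proofs From Section 3.2

### B.1 Proof of Lemma 3.4

We use induction on $t$, assuming that all iterates so far lie in the set $\Omega$ of embeddings with rows of norm at most $2\Lambda$. On $\Omega$ we have $\kappa_j\le9$, each row of $\nabla F$ has norm $O(n\Lambda)$, and $\|\nabla^2F\|=O(n\Lambda^2)$ by (7). In particular, a step moves each row by $o(1)$. The combined effect of the noise and the second-order term on the squared norm of a row is $O(\eta\Lambda^2/n)$.

*Energy.* Taylor's theorem gives
$$F(W_{t+1})\le F(W_t)-\tfrac\eta2\|\nabla F(W_t)\|_F^2+O(\|\sigma\Xi_t\|_F^2/\eta).$$
We have $F\ge0$ and $F(W_0)\le n(\ell+2)$, and the noise terms total $o(1)$. This gives part 2 and the bound $F(W_t)\le2n\ell$.

Since $\phi(y_j)=\Lambda^2\kappa_j^{3/2}/6$, Hölder's inequality now gives $\sum_j\kappa_j\le n(12\ell/\Lambda^2)^{2/3}$. This is part 3.

By part 2 and Cauchy–Schwarz, the squared path lengths of the rows sum to $O(n\ell\tau^{24})$. This proves part 5. It also shows that the mean $\bar y$ of all the context vectors satisfies $|\bar y|\le\tau^{13}$.

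*Node vectors.* The rows of $G$ sum to zero, so
$$-\langle\nabla_{x_i}F,x_i\rangle=\sum_j(C_{ij}-c_iQ_{ij})\log Q_{ij}\le c_iH(Q_i)\le\ell .$$
Hence $|x_i|^2\le3\ell\tau^{24}$, and in particular $|x_i|\le\tau^{13}$.

*Context vectors.* Put $z_j=y_j-\bar y$. Jensen's inequality gives $\langle x_i,z_j\rangle\ge\log(nQ_{ij})$. By the log-sum inequality and $\sum_ic_i\le n$,
$$\sum_ic_iQ_{ij}\langle x_i,z_j\rangle\ge q_j\log q_j .$$
The mean of the context gradients is $\frac1n\sum_j\kappa_jy_j$, which has norm at most $1$ by part 3. So one step increases $|z_j|^2$ by at most
$$2\eta\Big[O(\tau^{13}\Lambda)-q_j\log q_j-\kappa_j|y_j|(|y_j|-|\bar y|)\Big]. \tag{8}$$

The last term in the bracket is never positive, and it is at most $-\Lambda^2$ when $|z_j|\ge3\Lambda/2$. Also, $-q\log q\le1$. Thus $|z_j|\le3\Lambda/2+1$. Together with the bounds on $\bar y$ and $x_i$, this keeps the next iterate in $\Omega$, which proves part 1.

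Finally, sum (8) over an epoch and use $q\le1+q\log q$. This gives part 4. ∎

### B.2 Proof of Lemma 3.5

Only Setting II needs a proof. Put $\mathbf R=\begin{bmatrix}0&R\\R&0\end{bmatrix}$. Let $a,a'$ be two node rows, or two context rows, of the same block. We claim that
$$\nabla_aF-\nabla_{a'}F=\mathcal H\,(w_a-w_{a'})+g-(\mathbf RW)_a+(\mathbf RW)_{a'}, \tag{9}$$
where $\mathcal H$ is positive semidefinite. Put $w^\theta=\theta w_a+(1-\theta)w_{a'}$.

For node rows $i,i'$, let $Q^\theta$ be the softmax of $Yw^\theta$. Then (9) holds with
$$\mathcal H=c_i\int_0^1\operatorname{Cov}_{j\sim Q^\theta}(y_j)\,d\theta,\qquad g=(c_i-c_{i'})(QY)_{i'} .$$
For context rows $j,j'$, it holds with $g=0$ and
$$\mathcal H=\int_0^1\Big[\sum_ic_i(Q_{ij})^\theta (Q_{ij'})^{1-\theta}x_ix_i^\top+\nabla^2\phi(w^\theta)\Big]d\theta .$$
In both cases $\|\mathcal H\|=O(n\Lambda^2)$, so $\|I-\eta\mathcal H\|\le1$.

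Assumption 3.1 gives $|c_i-c_{i'}|\le2n^{-\rho}$. It also bounds each row of $\mathbf R\Pi W$ by $2\Lambda n^{-\rho}$. Write $W^\perp=(I-\Pi)W$. Summing (9) over time, and including the initialization and the noise, gives
$$|w_{t,a}-w_{t,a'}|\le\mathrm{poly}\cdot n^{-\rho}+\eta\sum_{s<t}\Big(|(\mathbf RW^\perp_s)_a|+|(\mathbf RW^\perp_s)_{a'}|\Big).$$

Let $\|\cdot\|_{(p)}$ be the $\ell_p$ norm of the vector of row norms, with $p=\sqrt\ell$. We have $\|R\|\le n^{-\rho}$ and $\|R\|_\infty\le2$. By the Riesz–Thorin theorem, $\mathbf R$ has norm at most $2n^{-2\rho/p}$ on $\ell_p$. The same bound holds for $\|\cdot\|_{(p)}$: multiply on the right by a standard Gaussian vector and take $p$th moments.

Averaging the last display over $a'$ and taking norms, we obtain
$$\max_t\|W_t^\perp\|_{(p)}\le(2n)^{1/p}\,\mathrm{poly}\cdot n^{-\rho}+4\tau^{24}e^{-2\rho\sqrt\ell}\max_t\|W_t^\perp\|_{(p)} .$$
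The last coefficient is $o(1)$. So every row of $W^\perp_t$ has norm at most $n^{-\rho+o(1)}\le\nu$. ∎

## C Proofs From Section 3.3

### C.1 Comparing Two Tame Trajectories

The column sums $q_j$ are controlled only after summing over time. The following matrices keep track of this. For $W,W'\in\mathcal S$, put $S=Q+Q'$ at each time, and define
$$\Psi_t=I+\begin{bmatrix}0&DS+C\\S^\top D+C&\operatorname{diag}(q+q')+S^\top DS\end{bmatrix},\qquad\Psi=\eta\sum_{t<N}\Psi_t .$$
By tameness, the symmetric nonnegative matrix $\Psi$ has row sums $O(\Lambda^2)$. Hence $\|\Psi\|\le\mathrm{poly}$. The entries of $M_t$ and $M'_t$ are bounded in absolute value by those of $9\Psi_t$. In particular, each row of a tame trajectory has $\operatorname{var}\le\mathrm{poly}$.

Let $E=XY^\top-X'Y'^\top$. The mean value theorem and the convexity of log-sum-exp give
$$|Q_{ij}-Q'_{ij}|\le S_{ij}\,|\log Q_{ij}-\log Q'_{ij}|\le S_{ij}\Big(|E_{ij}|+\sum_lS_{il}|E_{il}|\Big). \tag{10}$$
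Sum (10) over a row or a column, and note that $\kappa_j$ is a Lipschitz function of $|y_j|^2$ on $\Omega$. For any nonnegative $u\in\mathbb R^{2n}$, this shows that
$$|\langle w_a,w_{a'}\rangle-\langle w'_a,w'_{a'}\rangle|\le u_a+u_{a'}\ \text{ for all }a,a'
\quad\Longrightarrow\quad\|(M_t-M'_t)_a\|_1=O\big((\Psi_tu)_a\big). \tag{11}$$

For a sequence of matrices, define $\|\Delta\|_{\max}^2=\sum_a\max_t\lambda^{-2t}|\Delta_{t,a}|^2$. Then $\|\Pi\Delta\|_{\max}\le\|\Delta\|_V$. Averaging by $\Pi$ does not increase $\|\cdot\|_I$.

**Lemma C.1.** *Every pair in $\mathcal S$ satisfies $\|(I-\Pi)\Delta\|_{\max}\le\mathrm{poly}\cdot\nu\,\|\Delta\|_V$.*

*Proof.* Again only Setting II needs a proof. Let $u_a=\max_t\lambda^{-t}|\Delta_{t,a}|$. For $a,a'$ as in (9), put $\delta_t=\Delta_{t,a}-\Delta_{t,a'}$. We have $\delta_0=0$, since the trajectories start in one fiber. Subtracting the two copies of (9) gives
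$$\delta_{t+1}=(I-\eta\mathcal H)\delta_t-\eta(\mathcal H-\mathcal H')(w'_a-w'_{a'})-\eta(g-g')+\eta(\mathbf R\Delta_t)_a-\eta(\mathbf R\Delta_t)_{a'} .$$

Rows of one block are within $2\nu$ of each other. So the weights in the formulas for $\mathcal H$ are within a factor $2$ of their values at either endpoint. Between the two trajectories, each logit $\langle x_i,y_j\rangle$ changes by at most $2\Lambda\lambda^t(u_i+u_j)$.

For node rows, (10) applied to $Q^\theta$ gives
$$\|\mathcal H-\mathcal H'\|\le O(\Lambda^3)\lambda^tc_i\Big(u_i+u_{i'}+\sum_jS_{ij}u_j\Big).$$
For context rows, the logarithm of each weight is a convex combination of $\log Q_{ij}$ and $\log Q_{ij'}$, and $\nabla^2\phi$ is Lipschitz on the ball of radius $2\Lambda$. So
$$\|\mathcal H-\mathcal H'\|\le O(\Lambda^3)\lambda^t\Big[u_j+u_{j'}+\sum_ic_iS_{ij}\Big(u_i+u_j+u_{j'}+\sum_lS_{il}u_l\Big)\Big].$$
Both bounds are at most $\mathrm{poly}\cdot\lambda^t\big((\Psi_tu)_a+(\Psi_tu)_{a'}\big)$. Similarly, (10) and $c_{i'}\ge1/\ell$ give $|g-g'|\le\mathrm{poly}\cdot n^{-\rho}\lambda^t(\Psi_tu)_{a'}$.

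Now use $\|I-\eta\mathcal H\|\le1$ and $|w'_a-w'_{a'}|\le2\nu$. We get $\max_t\lambda^{-t}|\delta_t|\le m_a+m_{a'}$, where
$$m_a=\mathrm{poly}\cdot\nu\,(\Psi u)_a+\eta\sum_t\lambda^{-t}|(\mathbf R\Delta_t)_a| .$$
The bounds on $\|\Psi\|$ and $\|R\|$ give $|m|\le\mathrm{poly}\cdot\nu|u|$. Averaging over $a'$, we find
$$\|(I-\Pi)\Delta\|_{\max}\le2|m|\le\mathrm{poly}\cdot\nu\,\big(\|\Delta\|_V+\|(I-\Pi)\Delta\|_{\max}\big).$$
Since $\mathrm{poly}\cdot\nu=o(1)$, the lemma follows. ∎

### C.2 Proof of Lemma 3.8

Let $z_t=\lambda^{-t}\Pi\Delta_t$. By (5), for each row $a$,
$$|z_{t+1,a}-z_{t,a}|\le\eta\big(|z_{t,a}|+|(\Pi M'_tz_t)_a|+\lambda^{-t}|e_{t,a}|\big).$$
Also, $|z_{0,a}|$ is at most the time average of $|z_{t,a}|$ plus the sum of these increments. After summing over time and taking the $\ell_2$ norm over rows, the terms $|z_{t,a}|$ contribute $\mathrm{poly}\cdot\|\Delta\|_H$. The same is true of the diagonal part of $M'_t$. The terms in $e$ contribute $O(\|e\|_I)$. It remains to bound the off-diagonal part, and we may drop the averaging by $\Pi$.

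For context rows, Cauchy–Schwarz and tameness give
$$\sum_j\Big(\eta\sum_{t,i}|G'_{t,ij}||z_{t,i}|\Big)^2\le O(\Lambda^2)\,\eta\sum_{t,i,j}|G'_{t,ij}||z_{t,i}|^2\le O(\Lambda^2)\|\Delta\|_H^2 .$$
This proves the required estimate for the context rows. For a node row $i$, the corresponding term is at most $\sum_j\Psi_{ij}\max_t|z_{t,j}|$, where $j$ runs over context rows. The estimate just proved and $\|\Psi\|\le\mathrm{poly}$ complete the first claim.

Each row of a tame trajectory has $\operatorname{var}\le\mathrm{poly}$. So both diameters are at most $\mathrm{poly}\cdot\sqrt n\le n$. ∎

### C.3 Proof of Lemma 3.9

We use the following form of the Johnson–Lindenstrauss lemma. Any $m$ vectors of norm at most $1$ can be mapped into $\mathbb R^k$, with $k=O(\zeta^{-2}\log m)$, so that every inner product, including every squared norm, changes by at most $\zeta$.

*Encoding paths.* Let $\zeta$ be a fixed negative power of $\tau$. Consider a list of $6K$ paths in $\mathbb R^d$, each with $\operatorname{var}\le1$. Approximate each path by a step function, updating the stored value whenever the path is more than $\zeta$ away from it. Each path needs at most $1/\zeta$ updates.

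Map all the stored values into dimension $O(\ell/\zeta^2)$, and round their images to a fixed $\zeta$-net of the ball of radius $2$. The *code* of the list consists of the update times and the rounded images. It determines every inner product between two of the paths, at every time, up to $O(\zeta)$. Since $\log N=O(\ell)$, there are at most $\exp(K\,\mathrm{poly})$ codes.

*Defining the classes.* Fix a trajectory $W^{\rm ref}$ in the given subset, and let bars denote averaging by $\Pi$. For a trajectory $W$ in the subset, set
$$f_{t,a}=\lambda^{-t}(\bar w_{t,a}-\bar w^{\rm ref}_{t,a}).$$
Round $\operatorname{var}(f_a)$ up to a positive multiple $h_a$ of $v/\sqrt n$. The vector $h$ is block-constant, satisfies $|h|\le3v$, and takes at most $n^{O(K)}$ values.

Form the list of the paths $f_a/h_a$, $\bar w_a/\mathrm{poly}$ and $\bar w^{\rm ref}_a/\mathrm{poly}$, using one node row and one context row from each block. Put two trajectories in the same class if they have the same $h$ and the same code. There are $\exp(K\,\mathrm{poly})$ classes.

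*Bounding the error.* We have the identity
$$\langle\bar w_a,\bar w_{a'}\rangle-\langle\bar w_a^{\rm ref},\bar w^{\rm ref}_{a'}\rangle=\lambda^t\big(\langle f_a,\bar w_{a'}\rangle+\langle\bar w^{\rm ref}_a,f_{a'}\rangle\big).$$
So for $W,W'$ in one class, these averaged inner products differ by at most $\mathrm{poly}\cdot\zeta\lambda^t(h_a+h_{a'})$.

Next, write
$$\langle w_a,w_{a'}\rangle-\langle w'_a,w'_{a'}\rangle=\langle\Delta_a,w_{a'}\rangle+\langle w'_a,\Delta_{a'}\rangle,$$
and compare this with the same expression for the averaged rows. By tameness, the hypothesis of (11) holds at time $t$ with the vector $\lambda^tu$, where
$$u_a=\mathrm{poly}\cdot\zeta h_a+2\Lambda\max_t\lambda^{-t}|((I-\Pi)\Delta_t)_a|+\nu\max_t\lambda^{-t}|(\Pi\Delta_t)_a| .$$
Lemma C.1 gives $|u|\le\mathrm{poly}\cdot(\zeta+\nu)v$. From the definition of $e$ in (5) and from (11),
$$\|e\|_I\le9\|\Psi\|\,\|(I-\Pi)\Delta\|_{\max}+O(\Lambda)\|\Psi\|\,|u|\le\mathrm{poly}\cdot(\zeta+\nu)v .$$
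This last polynomial factor does not depend on $\zeta$. Choosing $\zeta$ to be a sufficiently negative power of $\tau$ makes the right side at most $\xi v$. ∎
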